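\documentclass{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{booktabs, tabularx}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\numberwithin{equation}{section}

\title{Pathwise simulation of confined Langevin diffusion models can have doubly exponential cost in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic Langevin dynamics with specular reflection has been proposed as a smoother alternative to reflected SDEs in constrained generative modeling. We show that it cannot in general be simulated efficiently in the pathwise sense, even on the $d$-dimensional hypercube with a linear drift. Cost is the number of adaptively chosen point evaluations of the driving Brownian motion. We consider stationary truncated Gaussian data with bounded, attractive and connected interactions and a bounded Poincar\'e constant. As $d\to\infty$, computing the generated sample to accuracy $d^{-CD}$, where $D$ is the diameter of the interaction graph, costs $\exp(2^{(1+o(1))M})$. Here $M\asymp d$ is the expected number of collisions with the boundary. We also construct non-symmetric linear drifts of arbitrarily small norm for which even a small constant mean-square error per coordinate has doubly exponential cost. For reflected SDEs with the same drifts, the cost of the latter task is bounded in $d$.
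\end{abstract}

\section{Introduction}

A score-based generative model turns a random starting point and a Brownian path into a sample by solving a stochastic differential equation (SDE) \cite{song}. A numerical sampler is accurate in the weak sense if its output has nearly the right law. It is accurate in the pathwise (strong) sense if its output is close to the solution driven by the same Brownian path. The second property makes the sample stable when the time step is refined and the noise is kept. It is also the usual basis of multilevel Monte Carlo \cite{giles}.

For data in a constraint set, such as the hypercube of pixel intensities, the models of \cite{lou, fishman} use reflected SDEs. Nordenh\"og and Sharma \cite{NS} use instead confined Langevin dynamics (CLD), in which the velocity is specularly reflected at the boundary. In their comparison, CLD has piecewise differentiable positions, needs no local time, and admits splitting samplers. These samplers build on the schemes of \cite{LST}, which have weak order up to two under regularity assumptions. CLD can also mix faster than the reflected dynamics \cite{EL, DFZ}. Schemes for reflected SDEs, however, converge at polynomial rates in the pathwise sense too \cite{pettersson, slominski}. We ask whether the samplers of \cite{NS}, or any others, can be given a comparable guarantee.

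The closest lower bounds concern SDEs without boundary. Pathwise approximation from evaluations of the Brownian motion can be arbitrarily slow \cite{JMY}, also for adaptive methods \cite{Y}, and already in dimension one \cite{QLC}; see \cite{MY} for a survey. These examples have fixed dimension and use specially built coefficients with unbounded derivatives. We borrow from this literature the device of resampling a Brownian bridge which the algorithm has not inspected (see \cite{Y, HHM, MY, QLC}). For unconstrained diffusion models, \cite{XP} gives a lower bound of order about $\sqrt d$ on a different resource, the number of score queries. We know of no earlier lower bound on the dimension dependence of pathwise simulation under specular reflection.

\paragraph{Notation.}
Throughout, $G=(-1,1)^d$ and $n(x)$ is the outward normal on its faces. The friction $\gamma>0$ and horizon $T>0$ are fixed, and $\sigma=\sqrt{2\gamma}$. We write $\la a\cdot b\ra$ for the dot product, $|a|$ for the Euclidean norm, $\|H\|$ for the operator norm, $e_i$ for the coordinate vectors and $\mathbf 1=\sum_i e_i$. Superscripts denote coordinates, and $(f*g)(t)=\int_0^tf(t-s)g(s)\de s$.

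\paragraph{Our contributions.}
We determine the pathwise cost of CLD for the stationary truncated Gaussians of Assumption~\ref{ass}. Each collision halves the number of correct digits, and the drift passes the error to the coordinate which collides next. As a result, $\log_2\log(\text{cost})$ is asymptotic to the expected number of collisions, which is of order $d$ (Theorem~\ref{thm_sharp}). The lower bound holds for \textbf{every adaptive algorithm based on point evaluations}, and a splitting sampler from \cite{NS} attains it. If all pairs of coordinates interact, the accuracy in question is only polynomially small in $d$. The reflected model reaches that accuracy at polynomial cost.

We then show that the obstruction is not limited to small errors. For uniform data, we construct a linear score network, arbitrarily close to the exact score in Lipschitz norm, for which a fixed fraction of the coordinates cannot be computed to a small constant accuracy without doubly exponential cost (Theorem~\ref{thm_macro}).

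The results are asymptotic in $d$, and the constants in the accuracies are not optimized. They concern the Brownian motion which drives the model as written in \cite{NS}. They do not restrict weak approximation, couplings with another Brownian motion, or algorithms which may also query integrals of the path.

\section{Langevin diffusions on the hypercube}

Subsection~\ref{sub_cld} introduces CLD with linear drift and identifies it with two generating processes. Subsection~\ref{sub_ref} gives the reflected counterpart.

\subsection{Confined kinetic Langevin diffusion}\label{sub_cld}
For a $d\times d$ matrix $H$, let $Z=(X,V)$ solve
\begin{align}
X_t&=X_0+\int_0^tV_s\de s,\label{cld1}\\
V_t&=V_0-\int_0^t(HX_s+\gamma V_s)\de s+\sigma W_t-2\sum_{0<s\le t}\la n(X_s)\cdot V_{s-}\ra n(X_s)I_{\partial G}(X_s),\label{cld2}
\end{align}
where $Z_0\in G\times\mathbb R^d$ is independent of the Brownian motion $W$. At a \emph{collision} of coordinate $i$, we have $|X^i|=1$ and $V^i$ changes sign. The solution is a measurable function of $(Z_0,W)$. If $H$ is symmetric, then $\mu\otimes\mathcal N(0,\Id)$ is invariant, where
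\[
\mu(\de x)\propto e^{-\la x\cdot Hx\ra/2}I_G(x)\de x .
\]
We recall the reasons in Appendix~\ref{app_wp}.

\paragraph{Generating process.}
Given a forward drift $b$ and a score network $s_\theta$, the generating process of \cite{NS} is
\[
\de Q_t=-P_t\de t,\qquad \de P_t=\big(-b(Q_t)+\gamma P_t+2\gamma s_\theta(T-t,Q_t,P_t)\big)\de t+\sigma\de B_t,
\]
with specular reflection. The substitution $(X,V,W)=(Q,-P,-B)$ turns it into \eqref{cld1}--\eqref{cld2} in each of the following cases.
\begin{itemize}
\item[(I)] The matrix $H$ is symmetric, the data law is $\mu$, $b(x)=-Hx$, and $s_\theta=-p$ is the exact score.
\item[(II)] The data law is uniform, $b=0$, and $s_\theta=-p+Hq/(2\gamma)$ is a linear perturbation of the exact score $-p$.
\end{itemize}
In both cases $X_T$ is the generated sample.

\subsection{Reflected (overdamped) Langevin diffusion}\label{sub_ref}
With the same drift, the normally reflected dynamics is
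\begin{equation}\label{rsde}
X_t=X_0-\int_0^tHX_s\de s+\sqrt2\,W_t-\int_0^tn(X_s)\de L_s,
\end{equation}
where $L$ is the boundary local time.

\section{Approximating the diffusions pathwise}

An \emph{algorithm} knows $H$, the initial condition and an independent random seed. It chooses times $t_1,t_2,\ldots\in[0,T]$ one after another, in any order, and receives each vector $W_{t_k}$ exactly. It then stops and returns $\hat X\in\mathbb R^d$. The times, the decision to stop and the output are arbitrary measurable functions of what it has seen. Its \emph{cost} is the expected number of evaluations. The two schemes below use $N$ steps of size $h=T/N$ and have cost $N$.

\subsection{Simulating confined Langevin dynamics}
Let A$_c$ be the billiard flight in $G$ for time $h/2$. In case (I) and in our variables, step $k$ of the sampler [SA$_c$OA$_c$S] of \cite{NS} applies these five maps in order, where
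\begin{align*}
\mathrm S:&\quad v\mapsto v-\tfrac h2(Hx+2\gamma v),\\
\mathrm O:&\quad v\mapsto e^{\gamma h}v+\sqrt{(e^{2\gamma h}-1)/h}\;(W_{kh}-W_{(k-1)h}).
\end{align*}

\subsection{Simulating the reflected SDE}
The projection method takes an Euler step for \eqref{rsde} and projects the result on $\bar G$. Its rate on polyhedra is classical \cite{pettersson, slominski}. We record the dependence on $d$ for comparison.

\begin{proposition}\label{prop_ref}
If $\|H\|\le\Lambda$ and $N\ge2$, the projection method for \eqref{rsde} satisfies $\E|\hat X-X_T|^2\le Cd\,(\log N)/N$, where $C$ depends only on $T$ and $\Lambda$.
\end{proposition}

\section{Cost of pathwise approximation}

We first treat case (I), under the following assumption with a constant $\Lambda$ independent of $d$.

\begin{assumption}\label{ass}
The matrix $H$ is symmetric, $0\preceq H\preceq\Lambda\,\Id$, and $H_{ij}\le0$ for $i\ne j$. The graph on $\{1,\dots,d\}$ with edges $\{i,j\}$ such that $H_{ij}\le-d^{-2}$ is connected, with diameter $D$. For smooth $f$, $\mathrm{Var}_\mu f\le\Lambda\,\E_\mu|\nabla f|^2$. Finally, $Z_0\sim\mu\otimes\mathcal N(0,\Id)$.
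\end{assumption}

The Poincar\'e inequality is automatic if $H\succeq\Id/\Lambda$ (see \cite{BGL}). Examples are $H=2\,\Id-\mathbf 1\mathbf 1^\top/d$, with $D=1$, and the identity plus the Laplacian of a square pixel grid, with $D\le2\sqrt d$. Define
\[
\nu=\frac{d-\E_\mu\la x\cdot Hx\ra}{\sqrt{2\pi}}.
\]
By Lemma~\ref{lem_count}, $\nu T$ is the expected number of collisions in $[0,T]$, and $\nu\asymp d$.

\begin{theorem}\label{thm_sharp}
There is $C_*=C_*(\gamma,T,\Lambda)$ such that, for every $\epsilon\in(0,1)$, the following hold for \eqref{cld1}--\eqref{cld2} as $d\to\infty$, uniformly under Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] Uniformly over coordinates $j$ and algorithms of cost at most $\exp(2^{(1-\epsilon)\nu T})$,
\[
\Pb\big(|\hat X^j-X^j_T|\le d^{-C_*D}\big)\to0.
\]
\item[(ii)] For [SA$_c$OA$_c$S] with $N\ge\exp(2^{(1+\epsilon)\nu T})$ steps,
\[
\Pb\big(|\hat X-X_T|\le\exp(-2^{\epsilon\nu T/4})\big)\to1.
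\]
\end{itemize}
\end{theorem}

Since $D\le d$, the accuracy in (ii) is much finer than that in (i). For every accuracy between the two and every fixed success probability in $(0,1)$, the optimal cost is therefore $\exp(2^{(1+o(1))\nu T})$.

\paragraph{Effect of a collision.}
Two copies at distance $\rho$ reach a face about $\rho$ time units apart. The Brownian increment over this delay acts on one copy after its reflection and on the other before it. It therefore enters the two velocities with opposite signs and creates an error of order $\sqrt\rho$. For the lower bound, we hide a perturbation a prescribed number of collisions before $T$. The errors then stay small enough to be followed from above and from below.

The next result concerns case (II) and errors which do not vanish as $d\to\infty$.

\begin{theorem}\label{thm_macro}
Let $\kappa>0$ and $Z_0\sim\mathcal U(G)\otimes\mathcal N(0,\Id)$, where $\mathcal U(G)$ is the uniform law. There is $c=c(\gamma,T,\kappa)>0$ with the following property. For all large $d$, there are a non-symmetric matrix $H$ with $\|H\|\le\kappa$ and a set of at least $d/32$ coordinates such that every algorithm for \eqref{cld1}--\eqref{cld2} of cost at most $\exp(2^{dT/25})$ satisfies
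\[
\Pb\big(|\hat X^j-X^j_T|\ge c\big)\ge c\qquad\text{for each $j$ in the set.}
\]
In particular, $\E|\hat X-X_T|^2\ge c^3d/32$.
\end{theorem}

In the construction, half of the coordinates produce a polynomially small uncertainty as in Theorem~\ref{thm_sharp}. A tree built on the other half amplifies it over geometrically growing time windows, in the spirit of Lorenz's error cascade \cite{lorenz}. Table~\ref{tab} compares the two models. All proofs are in Appendix~\ref{app}.

\begin{table}[htbp]
\centering
\caption{Number of Brownian evaluations for pathwise simulation as $d\to\infty$.}\label{tab}
\begin{tabularx}{\textwidth}{Xll}
\toprule
Task&\textbf{CLD}&\textbf{Reflected SDE}\\
\midrule
Assumption~\ref{ass} with $D=1$; error $d^{-C_*}$ with probability $1/2$&$\exp(2^{(1+o(1))\nu T})$&at most polynomial\\
Drift of Theorem~\ref{thm_macro}; mean-square error below $c^3d/32$&more than $\exp(2^{dT/25})$&bounded\\
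\bottomrule
\end{tabularx}
\end{table}

\appendix
\section{Technical results}\label{app}

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\gamma,T,\Lambda$ and may change between lines. A prime on a process denotes a second copy, and $\Delta Z=Z-Z'$. We put
\[
g(t)=\frac{1-e^{-\gamma t}}\gamma,\qquad \omega(t)=\sqrt{t\log(1/t)},\qquad \eta=d^{-20},\qquad r=\eta^3 .
\]

\subsection{Well-posedness}\label{app_wp}
We use the standard unfolding argument (cf.\ \cite{BJ}). Let $\phi:\mathbb R\to[-1,1]$ be the $4$-periodic triangle wave which is the identity on $[-1,1]$. Let $\tilde V=V_0+\sigma\tilde W$, with $\tilde W$ a Brownian motion, and $\tilde X=X_0+\int\tilde V\de s$. Almost surely, no $\tilde X^i$ reaches an odd integer with zero velocity \cite{mckean}. By independence, no two coordinates are at odd integers simultaneously. Hence
\[
X^i=\phi(\tilde X^i),\qquad V^i=\dot\phi(\tilde X^i)\tilde V^i,\qquad \de W^i=\dot\phi(\tilde X^i)\de\tilde W^i
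\]
solve \eqref{cld1}--\eqref{cld2} without the drift. There are finitely many collisions in $[0,T]$, each with a single face and at non-zero normal speed.

Girsanov's theorem adds the drift, which has linear growth, and preserves these properties. Between collisions the equation is a linear integral equation, so $(Z_0,W)$ determines the solution. For symmetric $H$, the pair $(\tilde X,\tilde V)$ is now a kinetic Langevin diffusion on a torus with the Lipschitz potential $\la\phi(x)\cdot H\phi(x)\ra/2$. Its Gibbs law is invariant, as one sees by mollifying the potential and passing to the limit in the Girsanov densities. This law folds to $\mu\otimes\mathcal N(0,\Id)$.

\subsection{Typical trajectories}\label{app_typ}
In Appendices~\ref{app_typ}--\ref{app_upper}, Assumption~\ref{ass} holds, $\epsilon\in(0,1)$ is fixed, and $d$ is large in terms of $\gamma,T,\Lambda,\epsilon$. Every $o(1)$ is uniform in all other parameters.

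Between collisions, the difference of two solutions is governed by the matrix solution of
\[
\ddot R+\gamma\dot R+HR=0,\qquad R(0)=0,\quad\dot R(0)=\Id.
\]
An initial difference $(0,e_i)$ gives the position difference $R(t)e_i$, and $(e_i,-\gamma e_i)$ gives $\dot R(t)e_i$.

\begin{lemma}\label{lem_transfer}
There are constants $t_0\in(0,1]$ and $C_1$ such that $\beta:=d^{-C_1D}\le\eta^{30}$ and, for $t\in[r,t_0]$, every entry of $R(t)$, $\dot R(t)$ and $(g*R)(t)$ is at least $\beta$.
\end{lemma}
\begin{proof}
The matrix $\tilde H=\Lambda\Id-H$ has non-negative entries. Let $g_\Lambda$ solve $\ddot g_\Lambda+\gamma\dot g_\Lambda+\Lambda g_\Lambda=0$ with $g_\Lambda(0)=0$ and $\dot g_\Lambda(0)=1$. Choose $t_0$ such that $\dot g_\Lambda,\dot g\ge1/2$ on $[0,t_0]$. Iterating Duhamel's formula gives
\[
R=\sum_{m\ge0}g_\Lambda^{*(m+1)}\tilde H^m .
\]
On $[0,t_0]$ all terms are non-negative, and they remain so after differentiation or convolution with $g$. For the entry $(j,i)$, keep only the term in which $m\le D$ is the graph distance from $i$ to $j$. Then $(\tilde H^m)_{ji}\ge d^{-2m}$. In all three cases the scalar factor is at least $2^{-m-2}t^{2m+3}/(2m+3)!$. The claim follows from $t\ge d^{-60}$ and $1\le D\le d$.
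\end{proof}

\begin{lemma}\label{lem_count}
Let $M_t$ count the collisions in $[0,t]$. Then $cd\le\nu\le d$, $\E M_t=\nu t$, and $d^{-1}\sup_{t\le T}|M_t-\nu t|\to0$ in probability.
\end{lemma}
\begin{proof}
Integration by parts shows that $1-\E_\mu[x^i(Hx)^i]$ is the sum of the values at $\pm1$ of the density of $x^i$. Given the other coordinates, $x^i$ has density proportional to $e^{-H_{ii}y^2/2-by}$ for some $b\in\mathbb R$. This density is at least $e^{-\Lambda/2}/2$ at one end point. Thus $\nu\ge cd$, while $H\succeq0$ gives $\nu\le d$.

Take a smooth, odd, non-decreasing function $\chi_1$ equal to $1$ on $[1,\infty)$. For $a>0$, put $\chi(v)=\chi_1(v/a)$ and $F(x,v)=\sum_ix^i\chi(v^i)$. A collision at normal speed $v$ lowers $F$ by $2\chi(v)$. Let $M^a_t$ count the collisions with the weights $\chi(v)$. It\^o's formula gives
\[
2M^a_t=F(Z_0)-F(Z_t)+\int_0^t\mathcal LF(Z_s)\de s+\sigma\int_0^t\la\nabla_vF(Z_s)\cdot\de W_s\ra,
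\]
where
\[
\mathcal LF=\sum_i\Big(v^i\chi(v^i)-x^i(Hx)^i\dot\chi(v^i)+\gamma x^i\big(\ddot\chi(v^i)-v^i\dot\chi(v^i)\big)\Big).
\]
Since $\dot\chi$ has compact support and $\|H\|\le\Lambda$, we have $|\nabla F|^2+|\nabla\mathcal LF|^2\le C_ad$, with $C_a$ depending also on $a$. Stationarity and the Poincar\'e inequality for $\mu\otimes\mathcal N(0,\Id)$ yield $\mathrm{Var}\,M^a_t\le C_ad$. For a standard normal $\xi$, Gaussian integration by parts gives
\[
\E M^a_t=\tfrac t2\,\E[\xi\chi(\xi)]\,\sqrt{2\pi}\,\nu .
\]
As $a\downarrow0$, $M^a_t\uparrow M_t$. Hence $\E M_t=\nu t$ and $\E(M_t-M^a_t)\le Ca^2d$. Letting $d\to\infty$ and then $a\to0$ proves the convergence for each $t$. Monotonicity in $t$ makes it uniform.
\end{proof}

Fix a final time $t_*\in[T/2,T]$. We call a trajectory \emph{regular} if, on $[0,T]$,
\begin{itemize}
\item[(R1)] $|V_t|\le d$, and $|W_t-W_s|\le d\,\omega(t-s)$ for $0<t-s\le\eta$;
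\item[(R2)] whenever $1-|X^i_t|\le\eta^2$, we have $|V^i_t|\ge\eta$ and $1-|X^j_t|>\eta^2$ for all $j\ne i$;
\item[(R3)] $X_0$ and $X_{t_*}$ are at distance greater than $\eta^2$ from $\partial G$;
\item[(R4)] $|M_t-\nu t|\le\nu\min(\epsilon T,t_0)/4$.
\end{itemize}

\begin{lemma}\label{lem_reg}
The trajectory is regular with probability $1-o(1)$. A regular trajectory has the following properties on $[0,t_*]$.
\begin{itemize}
\item[(a)] Collisions are more than $10r$ away from each other and from $0$ and $t_*$. Intervals without collisions have length less than $t_0$.
\item[(b)] If $t$ is at least $r$ away from every collision, then $\dist(X_t,\partial G)\ge\eta r/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Collisions preserve $|V|$, so It\^o's formula and Doob's inequality give $\E\sup_{t\le T}|V_t|^2\le Cd$. The constant in L\'evy's modulus of continuity for each $W^i$ has a finite second moment. Thus (R1) fails with probability at most $C/d$. At the same price, we may assume that the unfolded Brownian motion $\tilde W$ has the modulus in (R1) too. Recall that $|V^i|=|\tilde V^i|$.

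Suppose now that (R2) fails. At the preceding multiple of $\eta^2$, either some coordinate has $1-|X^i|\le2d\eta^2$ and $|V^i|\le d^2\eta$, or two coordinates have $1-|X^i|\le2d\eta^2$. Since $|Hx|\le\Lambda\sqrt d$, the conditional density under $\mu$ of one coordinate given the others is at most $C\sqrt d$. Each grid time therefore contributes probability at most $Cd^5\eta^3$, and the total is at most $Cd^5\eta=o(1)$. The same density bound gives (R3), and Lemma~\ref{lem_count} gives (R4).

By (R1), in time $10r$ the position moves by less than $\eta^2/10$. In the same time, a velocity component which is not reflected changes by at most $Cd\,\omega(10r)<\eta/10$. Together with (R2)--(R4), this gives (a). If $1-|X^i_t|<\eta r/2$, then $|V^i_t|\ge\eta$. Following the path forward or backward then leads to a collision in time less than $r$, which gives (b).
\end{proof}

\subsection{Two copies at one collision}

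\begin{lemma}\label{lem_coll}
Let $Z$ be regular, with a collision of coordinate $i$ at time $\tau<t_*$. On $[\tau-r,\tau+r]$, let $Z'$ solve \eqref{cld1}--\eqref{cld2} with $\sigma W+\psi$ in place of $\sigma W$, where $\psi$ is c\`adl\`ag. Assume that $|\Delta Z_{\tau-r}|\le\rho$ and $\sup|\psi|\le\rho$, where $\rho\le\eta^{30}$. Then, in this window, $|V'|\le2d$ and $Z'$ has exactly one collision, which is with the same face.

Let $\tau^-\le\tau^+$ be the two collision times. Put $\zeta=\tau^+-\tau^-$, $y=|\Delta X^i_{\tau^-}|$ and $\hat\zeta=y/v_{\rm late}$, where $v_{\rm late}$ is the normal speed, just before $\tau^-$, of the copy which collides last. Then
\begin{gather}
y/(2d)\le\hat\zeta,\qquad \zeta+\hat\zeta\le C\rho/\eta,\qquad \sup_{[\tau-r,\tau^+]}|\Delta X|\le Cd\rho/\eta,\label{coll1}\\
\Delta Z_{\tau^+}=\pm2\sigma(W^i_{\tau^+}-W^i_{\tau^-})\,(0,e_i)+O(d\rho/\eta).\label{coll2}
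\end{gather}
If $\psi=0$, then also $|\zeta-\hat\zeta|\le\hat\zeta^{4/3}$.
\end{lemma}
\begin{proof}
Assume that the face is $x^i=1$. Until the first collision of either copy, Gronwall's lemma gives $|\Delta Z|\le C\rho$. By (R2), this collision is with the face $x^i=1$, and just before it both normal speeds $v_{\rm early}$ and $v_{\rm late}$ are at least $4\eta/5$. Apart from reflection, the velocities change by less than $\eta/5$ during the window. The late copy therefore reaches the face after a time $\zeta\le2y/\eta\le C\rho/\eta<r$. Both copies then move inwards, and the other faces are out of reach. This proves the first assertions and \eqref{coll1}.

Write $w=W^i_{\tau^+}-W^i_{\tau^-}$. Up to errors $O(d\zeta+\rho)$, the $i$-th velocity components of the early and late copies at time $\tau^+$ are
\begin{equation}\label{flip}
-v_{\rm early}+\sigma w\qquad\text{and}\qquad-(v_{\rm late}+\sigma w).
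\end{equation}
We have $v_{\rm early}-v_{\rm late}=O(\rho)$, and the remaining part of $\Delta Z_{\tau^+}$ is $O(d\zeta+\rho)$. This gives \eqref{coll2}.

If $\psi=0$, integrating the velocity of the late copy gives $y=v_{\rm late}\zeta+O(d\zeta\omega(\zeta))$. Since $\zeta\le C\eta^{29}$, we obtain $|\zeta-\hat\zeta|\le Cd\zeta\omega(\zeta)/\eta\le\zeta^{7/5}$. In particular $\zeta\le2\hat\zeta$, and the last claim follows.
\end{proof}

Outside these windows, Lemma~\ref{lem_reg}(b) shows that $Z'$ cannot collide while $|\Delta X|<\eta r/2$. There $\Delta Z$ solves a linear equation. We use this below without further comment.

\subsection{Proof of the lower bound}
Fix an integer $1\le K\le(1-\epsilon)\nu t_*$ and put $\delta=\beta^{20\cdot2^K}$. For an offset $u\in[0,r-\delta]$, consider those intervals
\[
J_m=(u+mr,\;u+mr+\delta),\qquad m=0,1,\dots,
\]
which lie in $[0,T]$. Let $\mathcal G_u$ be the $\sigma$-field generated by $Z_0$, $W^2,\dots,W^d$, the values of $W^1$ outside $\bigcup_mJ_m$, and any seed independent of $(Z_0,W)$.

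\begin{lemma}\label{lem_hide}
For every algorithm of cost at most $\exp(2^{K+1})$, there are a deterministic $u$ and a $\mathcal G_u$-measurable $Y$ with $\Pb(\hat X\ne Y)=o(1)$. This does not depend on the drift or the initial law.
\end{lemma}
\begin{proof}
The sets $\bigcup_mJ_m$ for the $\lfloor r/\delta\rfloor$ offsets $u=0,\delta,2\delta,\dots$ are disjoint. One of them receives on average at most $\exp(2^{K+1})/\lfloor r/\delta\rfloor=o(1)$ evaluations. Let $Y$ be the output if the algorithm stops without asking for a time in that set, and $0$ otherwise.
\end{proof}

\begin{proposition}\label{prop_anti}
Let $\Psi$ be $X^j_{t_*}$ or $(g*X^j)(t_*)$. For every $u$ and every real $\mathcal G_u$-measurable $Y$,
\[
\Pb(|\Psi-Y|\le\beta^{34})=o(1).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to one interval.} Let $E_m$ be the event that
\begin{itemize}
\item the trajectory is regular and $|\Psi-Y|\le\beta^{34}$;
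\item $J_m\subset[0,t_*]$ is at least $2r$ away from every collision;
\item exactly $K$ collisions occur between $J_m$ and $t_*$.
\end{itemize}
A regular trajectory has $M_{t_*}\ge K+1$ by (R4). By Lemma~\ref{lem_reg}(a), if it also satisfies $|\Psi-Y|\le\beta^{34}$, then some $E_m$ occurs. There are at most $C\eta^{-3}$ intervals, so it suffices to prove
\begin{equation}\label{goal}
\Pb(E_m)^2\le Cd\,\eta^8 .
\end{equation}
Fix $m$. Obtain $W'$ from $W$ by independently resampling the Brownian bridge of $W^1$ on $J_m$. This does not change $Y$. Let $Z'$ and $E_m'$ be the solution and the event defined from $W'$. The two bridges are independent and identically distributed given everything else, so Jensen's inequality gives $\Pb(E_m)^2\le\Pb(E_m\cap E_m')$.

\emph{Step 2: Gaussian variables.} Define a standard normal variable $\xi_0$ by
\[
a_0:=\sigma\int_{J_m}(W^1_s-W'^1_s)\de s=\sigma\delta^{3/2}\xi_0/\sqrt6 .
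\]
For $1\le k\le K$, let $\tau_k^-\le\tau_k^+$ be the times of the $k$-th collisions of the two copies after $J_m$. Let $i_k$ be the least coordinate which collides at $\tau_k^-$. Define $y_k$ and $\hat\zeta_k$ as in Lemma~\ref{lem_coll}, with $\hat\zeta_k=1$ if the ratio is not a positive finite number. These quantities are known at the stopping time $\tau_k^-$. After $J_m$ the two copies have the same Brownian increments. By the strong Markov property,
\[
\xi_k:=\hat\zeta_k^{-1/2}\big(W^{i_k}_{\tau_k^-+\hat\zeta_k}-W^{i_k}_{\tau_k^-}\big)
\]
is standard normal, conditionally on $\tau_k^-<\infty$. Hence, outside an event of probability at most $Cd\eta^8$, each $\xi_k$ which is defined satisfies
\begin{equation}\label{gauss}
\eta^8\le|\xi_k|\le d,\qquad 0\le k\le K.
\end{equation}
We prove \eqref{goal} by showing that \eqref{gauss} cannot hold on $E_m\cap E_m'$. Suppose that it does.

\emph{Step 3: growth of the error.} Let $\tau_0^+$ be the right end of $J_m$. Put $w_0=(e_1,-\gamma e_1)$ and $w_k=(0,e_{i_k})$. We claim that, for $0\le k\le K$ and suitable real numbers $a_k$,
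\begin{equation}\label{induct}
|\Delta Z_{\tau_k^+}-a_kw_k|\le|a_k|^{6/5},\qquad \beta^{30\cdot2^{K-k}+2}\le|a_k|\le\beta^{30\cdot2^{K-k}-2}.
\end{equation}
The copies agree before $J_m$. On $J_m$ neither collides, and
\[
\Delta V_t=\sigma(W_t-W_t')-\gamma\Delta X_t-\int_0^tH\Delta X_s\de s .
\]
By (R1) for both copies, $|\Delta X|\le Cd\delta\omega(\delta)$ on $J_m$. Since $W=W'$ at $\tau_0^+$, it follows that $\Delta Z_{\tau_0^+}=a_0w_0+O(d\delta^2\omega(\delta))$. Also $\beta\delta^{3/2}\le|a_0|\le\delta^{3/2}/\beta$ by \eqref{gauss}. This proves \eqref{induct} for $k=0$.

Assume \eqref{induct} for $k-1<K$, and write $a=|a_{k-1}|\le\beta^{58}$. Until the next collision, $|\Delta Z|\le Ca$, so Lemma~\ref{lem_coll} applies with $\rho=Ca$ and $\psi=0$. By Lemma~\ref{lem_reg}(a) and the definition of $E_m$, we have $\tau_k^--\tau_{k-1}^+\in[r,t_0]$. Lemma~\ref{lem_transfer} then gives $y_k\ge\beta a-Ca^{6/5}\ge\beta a/2$, whichever coordinate collides. Therefore
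\[
\beta a/(4d)\le\hat\zeta_k\le Ca/\eta .
\]
Set $a_k=\pm2\sigma\hat\zeta_k^{1/2}\xi_k$, with the sign from \eqref{coll2}. By \eqref{gauss} and $\beta\le\eta^{30}$,
\[
\beta a^{1/2}\le|a_k|\le\beta^{-1}a^{1/2},
\]
which gives the second part of \eqref{induct}. Lemma~\ref{lem_coll} and (R1) give the first part:
\[
|\Delta Z_{\tau_k^+}-a_kw_k|\le Cd\,\omega(\hat\zeta_k^{4/3})+Cda/\eta\le\beta^{-1}a^{0.65}\le\beta^{1.9}a^{0.6}\le|a_k|^{6/5}.
\]

\emph{Step 4: conclusion.} There are no collisions in $(\tau_K^+,t_*]$, and $t_*-\tau_K^+\in[r,t_0]$. On $[0,\tau_K^+]$, Step 3 and \eqref{coll1} give
\[
|\Delta X|\le Cd\delta\omega(\delta)+Cd\beta^{58}/\eta\le\beta^{55}.
\]
For either choice of $\Psi$, Lemma~\ref{lem_transfer} and $\beta^{32}\le|a_K|\le\beta^{28}$ now yield
\[
|\Psi-\Psi'|\ge\beta|a_K|-C|a_K|^{6/5}-C\beta^{55}\ge\beta^{33}/2 .
\]
On $E_m\cap E_m'$, however, $|\Psi-\Psi'|\le2\beta^{34}$. This is a contradiction.
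\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_sharp}(i)}]
Take $t_*=T$, $K=\lfloor(1-\epsilon)\nu T\rfloor$ and $C_*=34C_1$. Apply Proposition~\ref{prop_anti} to the $j$-th coordinate of the variable $Y$ from Lemma~\ref{lem_hide}.
\end{proof}

\subsection{Proof of the upper bound}\label{app_upper}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm_sharp}(ii)}]
Let $Z$ be regular, with $t_*=T$. Let $Z'$ be the scheme in continuous time: the A$_c$ steps are actual flights, and S and O are instantaneous changes of velocity. Then $Z'$ solves \eqref{cld1}--\eqref{cld2} with $\sigma W+\psi$ in place of $\sigma W$, where
\[
\psi_t=(\text{sum of the S and O increments up to }t)+\int_0^t(HX_s'+\gamma V'_s)\de s-\sigma W_t .
\]
Let $t'$ be the first time at which $|V'|>2d$ or $Z'$ has had more than $M_T$ collisions. We bound $\psi$ up to $t'\wedge T$. During a step without collisions, $Z'$ varies by $O(d\omega(h))$, so the step contributes $O(dh\omega(h))$. Each of the at most $Cd$ steps with a collision contributes $O(dh)$, and an incomplete step contributes $O(d\omega(h))$. Thus $|\psi|\le Cd^2\omega(h)\le h^{1/3}$. We freeze $\psi$ after $t'$.

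Choose $\alpha\in(0,1/2)$ such that $(1+\epsilon/4)\log_2(1/\alpha)\le1+\epsilon/2$, and put $\rho_k=h^{\alpha^k/4}$. By (R4), $M_T\le(1+\epsilon/4)\nu T$. Hence, for $k\le M_T$,
\[
\log(1/\rho_k)\ge c\,2^{\epsilon\nu T/2}\ge2^{\epsilon\nu T/4}.
\]
Before the first collision window, Gronwall's lemma gives $|\Delta Z|\le Ch^{1/3}\le\rho_0$. Suppose that $|\Delta Z|\le\rho_{k-1}$ at the start of the $k$-th window. By Lemma~\ref{lem_coll} and Gronwall's lemma, the error at the start of the next window, or at $T$ if there is none, is at most
\[
Cd\,\omega(C\rho_{k-1}/\eta)\le\rho_{k-1}^{\alpha}=\rho_k .
\]
The inequality holds because $\alpha<1/2$ is fixed and $\rho_{k-1}$ is smaller than every fixed power of $1/d$. This induction also shows that $|V'|\le2d$ and that $Z'$ has exactly $M_T$ collisions. Hence $t'$ does not occur in $[0,T]$, and $|\hat X-X_T|\le\rho_{M_T}$. Lemma~\ref{lem_reg} finishes the proof.
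\end{proof}

\subsection{Errors of constant size}
Here the constants depend only on $\gamma$ and $T$. Let $(x,v)$ be a particle in $(-1,1)$ with specular reflection and
\[
\de v=(f(t)-\gamma v)\de t+\sigma\de w,
\]
where $f$ is deterministic and continuous. The uniform variable $x_0$, the standard normal variable $v_0$ and the Brownian motion $w$ are independent. Let $(x',v')$ use the same $(x_0,v_0,w)$ and another such force $f'$. Until the first collision, $x-x'$ equals $\Phi:=g*(f-f')$. Put $\mathcal I(s)=[T/2+2s,T/2+3s]$.

\begin{lemma}\label{lem_1d}
There are $c_0,s_0>0$ with the following property. Let $0<s\le s_0$, $|f|,|f'|\le s^{40}$ and $\lambda>0$. Assume that
\begin{equation}\label{mostly}
\mathrm{Leb}\{t\in\mathcal I(s):|\Phi(t)|<\lambda\}\le c_0s .
\end{equation}
For $t\in[T/2+4s,T]$, let $\Xi$ be $(x-x')(t)$ or $(g*(x-x'))(t)$. Then
\[
\sup_{a\in\mathbb R}\Pb\big(|\Xi-a|\le s^4\sqrt\lambda\big)\le1-c_0s .
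\]
\end{lemma}
\begin{proof}
\emph{Step 1: a suitable first collision.} Let $\tau$ be the first collision time of either copy. Before $\tau$, we have $x=x_0+z$ and $x'=x_0+z-\Phi$, where the unconfined displacement $z$ is $C^1$ and independent of $x_0$. Note that $|\Phi|+|\dot\Phi|\le Cs^{40}$.

Put $v_*=1/(8T)$. Up to $O(s^{40})$, $\dot z$ is a stationary Ornstein--Uhlenbeck process. So, with probability at least $c$, it stays in $[v_*,2v_*]$ on $[0,T]$. Given such a path, $x_0+z$ reaches $1$ in the middle third of $\mathcal I(s)$ with probability at least $v_*s/6$. In that case $\tau\in\mathcal I(s)$, the collision is at $1$, and both velocities just before $\tau$ lie in $[v_*/2,3v_*]$.

For a Borel set $B\subset[0,T]$, the event $\tau\in B$ forces $\pm1-x_0$ into $z(B)\cup(z-\Phi)(B)$. This set has measure at most $\int_B(2|\dot z|+|\dot\Phi|)\de t$, so $\Pb(\tau\in B)\le C\,\mathrm{Leb}(B)$.

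Let $F$ be the event that $\tau\in\mathcal I(s)$, the collision is at $1$, both velocities just before it lie in $[v_*/2,3v_*]$, and $|\Phi(\tau)|\ge\lambda$. This event is known at time $\tau$. By \eqref{mostly}, $\Pb(F)\ge cs$ if $c_0$ is small.

\emph{Step 2: two separated outcomes.} Condition on the past at time $\tau$, on $F$. As before, let $\zeta$ be the delay between the two collisions and let $\hat\zeta=|\Phi(\tau)|/v_{\rm late}$. Then $c\lambda\le\hat\zeta\le Cs^{40}$. Write $\bar w=w(\tau+\cdot)-w(\tau)$. Let $F_\pm$ be the event that
\[
\pm\bar w(\hat\zeta)\ge\hat\zeta^{1/2},\qquad\sup_{[0,T]}|\bar w|\le c_2,
\]
and that $\bar w$ is $0.45$-H\"older on $[0,T]$ with constant $C_2$. We first choose $c_2$ small compared with $v_*e^{-\gamma T}$. Brownian scaling on $[0,\hat\zeta]$ and the Markov property show that the two displayed conditions hold with probability at least $c$, uniformly for small $s$. For large $C_2$, both $F_+$ and $F_-$ therefore have conditional probability at least $c$.

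Work on $F_+\cup F_-$. Between collisions after $\tau$, the velocities obey $v(t_2)=e^{-\gamma(t_2-t_1)}v(t_1)+O(c_2+s^{40})$. Thus $\zeta\le C\hat\zeta$, and after its reflection each copy has velocity in $[-4v_*,0)$. Neither copy collides again before $T$. Integrating the velocity of the late copy gives $|\zeta-\hat\zeta|\le C\hat\zeta^{1.45}$, whence $\bar w(\zeta)=\bar w(\hat\zeta)+O(\hat\zeta^{0.6})$. The computation \eqref{flip} now yields
\[
(v-v')(\tau+\zeta)=-\dot\Phi(\tau)\pm2\sigma\bar w(\hat\zeta)+O(\hat\zeta^{0.6}),
\]
with a sign known at time $\tau$. Also $x-x'=O(\hat\zeta)$ on $[\tau,\tau+\zeta]$. Solving the linear equation afterwards, we find for $t_1\in[\tau,T]$ that
\begin{align*}
(x-x')(t_1)&=g(t_1-\tau)\big(-\dot\Phi(\tau)\pm2\sigma\bar w(\hat\zeta)\big)\\
&\quad+\int_\tau^{t_1}g(t_1-t_2)(f-f')(t_2)\de t_2+O(\hat\zeta^{0.6}).
\end{align*}
Consequently $\Xi=\Xi_0\pm2\sigma k\,\bar w(\hat\zeta)+O(\hat\zeta^{0.6})$, where $\Xi_0$ is known at time $\tau$ and $k$ is $g(t-\tau)$ or $(g*g)(t-\tau)$. Since $t-\tau\ge s$, we have $k\ge cs^3$, whereas $\hat\zeta^{0.1}\le Cs^4$.

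On one of $F_\pm$, therefore, $\Xi-\Xi_0\ge cs^3\hat\zeta^{1/2}>s^4\sqrt\lambda$. On the other, $\Xi-\Xi_0<-s^4\sqrt\lambda$. For each $a$, one of the two events implies $|\Xi-a|>s^4\sqrt\lambda$. We multiply by $\Pb(F)$ and decrease $c_0$ if necessary.
\end{proof}

We also need the Kolmogorov--Rogozin inequality \cite{rogozin}. If $\Xi_1,\dots,\Xi_m$ are independent and each satisfies $\sup_a\Pb(|\Xi_i-a|\le\lambda)\le1-p$, then, with an absolute constant $C$,
\begin{equation}\label{KR}
\sup_a\Pb(|\Xi_1+\dots+\Xi_m-a|\le\lambda)\le C(mp)^{-1/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_macro}}]
\emph{Step 1: the matrix.} We describe the force $-Hx$. The first $d_1=\lfloor d/2\rfloor$ coordinates form an autonomous block with matrix
\[
H_1=d_1^{-1}(\Id-\mathbf 1\mathbf 1^\top/d_1).
\]
On the cube, $0\le\la x\cdot H_1x\ra\le1$. The Gibbs measure of the block thus has density in $[e^{-1/2},e^{1/2}]$ with respect to the uniform law, and so has a bounded Poincar\'e constant. Apart from its initial law, the block satisfies Assumption~\ref{ass} in dimension $d_1$, with an absolute $\Lambda$, $D=1$ and $\nu\ge(d_1-1)/\sqrt{2\pi}$.

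Let $\ell_0$ be a large constant, and let $\ell_1$ be the largest integer with $8^{\ell_1}2^{1-\ell_0}\le d/2$. Arrange further coordinates in a tree of groups with levels $\ell=\ell_1,\dots,\ell_0$. There is one group at level $\ell_1$. A group at level $\ell$ has $4^\ell$ coordinates and, if $\ell>\ell_0$, eight child groups at level $\ell-1$. Level $\ell$ has $8^{\ell_1}2^{-\ell}$ coordinates in total. Hence the tree uses at most $d/2$ coordinates, and level $\ell_0$ has at least $d/32$.

Put $s_\ell=2^{-\ell}$. The force on each coordinate at level $\ell_1$ is $s_{\ell_1}^{40}x^1$. At level $\ell<\ell_1$, it is $s_\ell^{40}$ times the mean position of the parent group. Unused coordinates have no force. By the Cauchy--Schwarz inequality,
\[
\|H\|\le d_1^{-1}+s_{\ell_1}^{39}+\sqrt2\,s_{\ell_0}^{40}\le\kappa
\]
when $\ell_0$ and $d$ are large.

\emph{Step 2: the top level.} Use the parameters $r,\beta,\delta$ of the first block, with $\epsilon=1/2$ and $K=\lfloor\nu T/4\rfloor$. This $K$ is admissible for all $t_*\in[T/2,T]$, and $K\ge dT/25$ for large $d$. Lemma~\ref{lem_hide} provides $u$ and $Y$, where $\mathcal G_u$ also contains the initial values and the noise of the other coordinates. Let $Z'$ be the solution obtained by independently resampling the bridges of $W^1$ on all the intervals $J_m$.

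Fix a coordinate $j$ at level $\ell_0$ and follow the branch from the top group to the group of $j$. Let $f_\ell,f_\ell'$ be the forces on its level-$\ell$ group in the two copies, and let $\Phi_\ell=g*(f_\ell-f_\ell')$. Set
\[
\lambda_{\ell_1}=s_{\ell_1}^{40}d^{-C_*},\qquad\lambda_{\ell-1}=s_\ell^{46}\sqrt{\lambda_\ell}.
\]
Let $\mathcal E_\ell$ be the event that \eqref{mostly} holds for $(\Phi_\ell,s_\ell,\lambda_\ell)$.

Apply Proposition~\ref{prop_anti} to the first block, with $\Psi=(g*X^1)(t_*)$ and with $(g*X'^1)(t_*)$ as the $\mathcal G_u$-measurable variable. The new bridges serve as the seed. Changing to the uniform initial law multiplies probabilities by at most $e^{1/2}$. Thus $\Pb(|\Phi_{\ell_1}(t_*)|<\lambda_{\ell_1})=o(1)$, uniformly in $t_*\in[T/2,T]$. Fubini's theorem and Markov's inequality give $\Pb(\mathcal E_{\ell_1})=1-o(1)$.

\emph{Step 3: descending the tree.} Let $\ell>\ell_0$ and condition on $(f_\ell,f_\ell')$, on $\mathcal E_\ell$. These forces are independent of the initial values and the noise of the level-$\ell$ group. Its $4^\ell$ pairs of coordinates are therefore independent copies of the pair in Lemma~\ref{lem_1d}. Moreover,
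\[
\Phi_{\ell-1}=s_{\ell-1}^{40}s_\ell^2\sum_{i\in\text{group}}g*(X^i-X'^i),\qquad\mathcal I(s_{\ell-1})\subset[T/2+4s_\ell,T].
\]
By Lemma~\ref{lem_1d} and \eqref{KR}, for each $t\in\mathcal I(s_{\ell-1})$ the conditional probability that $|\Phi_{\ell-1}(t)|<\lambda_{\ell-1}$ is at most $C2^{-\ell/2}$. Integration in $t$ and Markov's inequality give $\Pb(\mathcal E_\ell\setminus\mathcal E_{\ell-1})\le C2^{-\ell/2}$. These bounds are summable, so we can fix $\ell_0$ such that $\Pb(\mathcal E_{\ell_0})\ge1/2$ for all large $d$. Since $2^{\ell_1}\ge cd^{1/3}$,
\[
\log_2\frac1{\lambda_{\ell_0}}=2^{\ell_0-\ell_1}\log_2\frac1{\lambda_{\ell_1}}+46\sum_{\ell=\ell_0+1}^{\ell_1}\ell\,2^{\ell_0+1-\ell}\le o(1)+92(\ell_0+2).
\]
Thus $\lambda_*:=s_{\ell_0}^4\sqrt{\lambda_{\ell_0}}$ is bounded below independently of $d$.

\emph{Step 4: conclusion.} Lemma~\ref{lem_1d}, applied to coordinate $j$ with $t=T$, gives $\Pb(|X^j_T-X'^j_T|>\lambda_*)\ge c_0s_{\ell_0}/2$. The pairs $(X_T,Y)$ and $(X'_T,Y)$ have the same law. By the triangle inequality and Lemma~\ref{lem_hide},
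\[
\Pb\big(|\hat X^j-X^j_T|\ge\lambda_*/2\big)\ge c_0s_{\ell_0}/4-o(1).
\]
This proves the theorem, with level $\ell_0$ as the set of coordinates.
\end{proof}

\subsection{The reflected SDE}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop_ref}}]
Let $X'$ be the piecewise constant interpolation of the projection method, and let $\underline t=h\lfloor t/h\rfloor$. Coordinate by coordinate, $X$ and $X'$ are the images of
\[
X_0-\int_0^tHX_s\de s+\sqrt2\,W_t\qquad\text{and}\qquad X_0-\int_0^{\underline t}HX_s'\de s+\sqrt2\,W_{\underline t}
\]
under the Skorokhod map of $[-1,1]$. On c\`adl\`ag paths, this map is Lipschitz in the supremum norm with an absolute constant \cite{KLRS}. Put $m(t)=\sum_i\E\sup_{s\le t}|X^i_s-X'^i_s|^2$. The Cauchy--Schwarz inequality and the bound $\E\sup_{t\le T}|W^i_t-W^i_{\underline t}|^2\le Ch\log N$ give
\[
m(t)\le C\int_0^tm(s)\de s+Cdh^2+Cdh\log N .
\]
Gronwall's lemma gives the result.
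\end{proof}

\end{document}
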